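# Near-Optimal Label Decomposition in Discrete MRFs with Arbitrary Pairwise Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely label decomposition can approach the standard LP-relaxation of a pairwise Markov random field (MRF). Vetrov and Osokin considered diagonal ("selfish") potentials, and we treat arbitrary ones. The answer is governed by a number $\delta(\theta)$ read off the $3\times3$ submatrices of a potential $\theta$. For $P$ labels we construct a decomposition that is evaluated by max-flow, has Lagrange multipliers only at the nodes, and loses $O(\delta(\theta)\log^2P)$ per edge. Conversely, every submodular binary encoding of $\theta$ loses at least $\delta(\theta)/24$ for some unary terms. Hence exactness can be guaranteed if and only if $\delta(\theta)=0$, and we describe all such potentials. We also show that the equality stated by Vetrov and Osokin fails when one edge is both attractive and repulsive, and we restore it by adding multipliers on such edges. Our guarantees persist under global linear constraints.

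## 1 Introduction

Many inference tasks in vision and learning come down to minimizing an MRF energy. Given a graph $G=(\mathcal V,\mathcal E)$ and labels $t_j\in\{1,\dots,P\}$, the pairwise problem reads

$$\sum_{j\in\mathcal V}\theta_j(t_j)+\sum_{(i,j)\in\mathcal E}\theta_{ij}(t_i,t_j)\to\min_t. \tag{1}$$

It is NP-hard, so one usually works with the standard LP-relaxation

$$\mathrm{LP}=\min_{y}\ \sum_{j\in\mathcal V}\langle\theta_j,y_j\rangle+\sum_{(i,j)\in\mathcal E}W_{\theta_{ij}}(y_i,y_j). \tag{2}$$

Here each $y_j$ is a distribution on the labels, and $W_\theta(\alpha,\beta)$ is the minimum of $\langle\theta,z\rangle$ over the couplings $z$ of $\alpha$ and $\beta$.

Tree decompositions [13] reach (2) by splitting the graph. Another line of work keeps the graph, encodes labels by bits, and applies min-cut or roof duality (QPBO) [2]. This gives the value (2) for associative potentials [16], and for potentials that are each submodular or supermodular on ordered labels [11]. Osokin and Vetrov [15] extended the former method to higher-order terms. Graph preserving label decomposition (GPLD) [17] handles selfish potentials $\theta_{ij}(p,q)=C_{ij,p}[p=q]$ with one QPBO problem per label. Theorem 1 of [17] states that its bound equals (2).

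In this paper we determine the best accuracy of such encodings for every potential, up to a factor $O(\log^2P)$. A $3\times3$ matrix $H$ has six assignment costs $\sum_kH(k,\pi(k))$. Sort them as $s_1\le\dots\le s_6$. The *defect* of $H$ is $\min(s_2-s_1,\ s_6-s_5)$ if the cheapest and the most expensive permutations have the same parity, and zero otherwise. Let $\delta(\theta)$ be the largest defect of a $3\times3$ submatrix of $\theta$, with $\delta(\theta)=0$ for $P\le2$. It is unchanged by negation, by permuting rows or columns, and by adding unary terms.

We construct a lower bound $\Phi$ with

$$0\le \mathrm{LP}-\max_\Lambda\Phi(\Lambda)\le40\big(\lceil\log_2P\rceil+2\big)^2\sum_{(i,j)\in\mathcal E}\delta(\theta_{ij})$$

(theorem 1), and prove that a loss of $\delta(\theta)/24$ on an edge is unavoidable (theorem 2). The potentials with $\delta=0$ therefore form the largest class for which an equality like that of [17] can hold. This class strictly contains the classes of [11, 16]. It does not contain all selfish potentials, and the theorem of [17] needs a sign hypothesis. Theorem 3 gives a modified GPLD that needs none.

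Several of our tools have classical origins. The exchange argument of lemma 1 is the usual one for Monge transportation problems [10]. Sums of rectangles are an instance of split decomposition [1, 6, 8]; splits of products of simplices and related tree representations were studied in [7, 9]. The halving argument in lemma 5 and the use of threshold components are adapted from Gromov's tree approximation [5].

Section 2 constructs and analyses the decomposition. Section 3 adds global constraints, and section 4 discusses examples and limitations.

## 2 Label Decomposition with Set Indicators

We write $x^+=\max(x,0)$, $\|\cdot\|$ for the largest absolute entry, and $L=\lceil\log_2P\rceil+1$. The *window* $(p,p';q,q')$ of a matrix $A$ is the quadruple

$$a=A(p,q),\quad b=A(p,q'),\quad c=A(p',q),\quad d=A(p',q').$$

Its *mixed difference* is $a+d-b-c$. A matrix with ordered rows and columns is supermodular if this is non-negative whenever $p<p'$ and $q<q'$.

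### 2.1 Decomposition of MRFs with tree-like potentials

Suppose that each potential is bounded from below by a combination of rectangles $S\times T$ of labels:

$$\tilde\theta_{ij}(p,q)=u_{ij}(p)+v_{ij}(q)+\sum_{S,T}C_{ij,ST}[p\in S][q\in T]\le\theta_{ij}(p,q). \tag{3}$$

Absorb $u_{ij},v_{ij}$ into the unary terms and call the result $\tilde\theta_j$. Introduce a variable $y_{jS}$, standing for $[t_j\in S]$, for each singleton and each set used at node $j$. The consistency constraints are

$$\sum_py_{jp}=1,\qquad y_{jS}=\sum_{p\in S}y_{jp}\quad(|S|\ge2). \tag{4}$$

Products are replaced by variables $z_{ij,ST}$ subject to

$$0\le y_{jS}\le1,\qquad (y_{iS}+y_{jT}-1)^+\le z_{ij,ST}\le\min(y_{iS},y_{jT}). \tag{5}$$

Put $E(Y,Z)=\sum\tilde\theta_j(p)y_{jp}+\sum C_{ij,ST}z_{ij,ST}$. Dualizing (4) gives

$$\Phi(\Lambda)=\min_{Y,Z\in(5)}\Big\{E(Y,Z)+\sum_j\lambda_j\Big(\sum_py_{jp}-1\Big)+\sum_{j,S}\lambda_{jS}\Big(y_{jS}-\sum_{p\in S}y_{jp}\Big)\Big\}. \tag{6}$$

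This is the roof dual of a binary quadratic energy, so one max-flow computes it [2]. If all rectangles have $S=T$, it splits into one problem on $G$ per set. For the rectangles $\{p\}\times\{p\}$ it is exactly GPLD. By LP duality,

$$\max_\Lambda\Phi(\Lambda)=\min_{Y,Z\in(4),(5)}E(Y,Z). \tag{7}$$

Call $S\times T$ and $S'\times T'$ *apart* if $S\cap S'=T\cap T'=\emptyset$. Call them *aligned* if $S,S'$ are comparable by inclusion and so are $T,T'$, possibly in opposite directions. A *tree matrix* is a non-negative combination of indicators of rectangles, any two of which are apart or aligned.

**Lemma 1** *Suppose that on each edge the sum over rectangles in* (3) *is a tree matrix or the negative of one. Then* (7) *equals the LP-relaxation of the MRF with potentials $\theta_j,\tilde\theta_{ij}$.*

*Proof.* Let $N$ be a tree matrix and $S\times T$ one of its rectangles with positive coefficient. Take $p\in S$, $p'\notin S$, $q\in T$, $q'\notin T$. A rectangle $S'\times T'$ contributes to the mixed difference of $(p,p';q,q')$ a non-negative multiple of

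$$([p\in S']-[p'\in S'])\,([q\in T']-[q'\in T']).$$

Both factors are non-positive if the rectangles are apart, and non-negative if they are aligned. For $S\times T$ itself both equal 1. So the mixed difference is positive.

A coupling of $\alpha,\beta$ that is optimal for $-N$ thus cannot charge both $S\times T^c$ and $S^c\times T$, since exchanging partners would lower its cost. Its mass on $S\times T$ is therefore $\min(\alpha(S),\beta(T))$. Likewise, a coupling optimal for $N$ cannot charge both $S\times T$ and $S^c\times T^c$, so its mass on $S\times T$ is $(\alpha(S)+\beta(T)-1)^+$. These are the optimal values of $Z$ in (5). Hence the two objectives agree for all fixed node marginals. ∎

### 2.2 Reduction of arbitrary potentials to tree matrices

Fix $\theta$ and write $\delta=\delta(\theta)$. We use two conditions on a matrix, each imposed on all its windows:

$$\min(b,c,d)>a+\sigma\ \Longrightarrow\ a+d\ge b+c-\sigma, \tag{$N_\sigma$}$$

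$$\max(a,d)\ge\min(b,c)-\sigma. \tag{$T_\sigma$}$$

Both pass to submatrices and transposes.

**Lemma 2** *Up to unary terms, $\theta$ or $-\theta$ equals a matrix $A\ge-4\delta$ such that $A^+$ satisfies $(N_\delta)$.*

*Proof.* Normalizing at $(p_0,q_0)$ means subtracting unary terms so that row $p_0$ and column $q_0$ vanish. Every window of a normalization of $\pm\theta$ satisfies

$$\min(b,c,d)>a^++\delta\ \Longrightarrow\ b+c\le a^++d+\delta, \tag{8}$$

$$a<-\delta,\quad b,c\ge0\ \Longrightarrow\ d\le b+c+\delta. \tag{9}$$

Indeed, adjoin row $p_0$ and column $q_0$ to the window. The even permutations cost $a+d,\ b,\ c$, and the odd ones cost $a,\ d,\ b+c$. If (8) fails, then $a$ is the smallest cost and $b+c$ the largest, each by a margin above $\delta$. If (9) fails, the same holds for $a$ and $d$. Both contradict the definition of $\delta$. (A repeated row or column would make every cost occur at least twice, so it is excluded as well.) Rule (8) gives $(N_\delta)$ for the positive part of any normalization.

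Let $(p_0,p_1;q_0,q_1)$ be a window of $\theta$ with the largest mixed difference $D$. All mixed differences then lie in $[-D,D]$. Let $A$ be $\theta$ normalized at $(p_0,q_0)$. Then $B(p,q)=A(p,q_1)-A(p,q)$ is $-\theta$ normalized at $(p_0,q_1)$. We show that $A\ge-4\delta$ or $B\ge-4\delta$.

Suppose that $A(p,q)<-4\delta$ and $B(p_2,q_2)=-\gamma<-4\delta$. Name the entries of $A$ as follows:

$$\begin{array}{c|ccc} & q & q_1 & q_2\\\hline p & A(p,q) & r & f\\ p_1 & s & D & s_2\\ p_2 & g & r_2 & r_2+\gamma\end{array}$$

Every entry of $A$ is a mixed difference, and so is the difference of two entries in a row or column. The same holds for $B$. Hence $r,s,r_2,s_2\in[0,D]$ and $r,s\le D+A(p,q)<D-4\delta$. Rule (9) on $(p,p_1;q,q_1)$ gives

$$D\le r+s+\delta, \tag{10}$$

so $r,s>3\delta$. From $B(p_1,q_2)-B(p_2,q_2)\le D$ we get $s_2\ge\gamma$. Rule (9) for $B$ on $(p_2,p_1;q_2,q_0)$ gives $r_2\ge s_2-\delta>3\delta$.

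If $f\le\delta$, then (8) on $(p,p_2;q_2,q_1)$ gives $r+\gamma\le2\delta$. If $g\le\delta$, then (8) on $(p_2,p_1;q,q_2)$ gives $s+\gamma\le3\delta$. Both are impossible, so $f,g>\delta$.

Now apply (8) to $(p,p_2;q,q_1)$ and $(p,p_1;q,q_2)$, and (9) to $(p,p_2;q,q_2)$:

$$r+g\le r_2+\delta,\qquad f+s\le s_2+\delta,\qquad r_2+\gamma\le f+g+\delta.$$

Adding these to (10) yields $D+\gamma\le s_2+4\delta\le D+4\delta$, a contradiction. ∎

**Lemma 3** *Let $H$ be indexed by $\{0,\dots,m\}\times\{0,\dots,n\}$ with $n\le P$, and let $\rho\ge0$. Suppose that its mixed differences with $p<p'$, $q<q'$ are at least $-\rho$. Then $H+X$ is supermodular for some $X$ with $\|X\|\le\rho L/2$.*

*Proof.* For $p,q\ge1$ let $\partial H(p,q)$ be the mixed difference of $(p-1,p;q-1,q)$. By LP duality,

$$\min\{\|X\|:\partial H+\partial X\ge0\}=\max\{-\langle\Gamma,\partial H\rangle:\Gamma\ge0,\ \|\partial^{\mathsf T}\Gamma\|_1\le1\}.$$

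The sum of $\partial H$ over a product of two intervals is at least $-\rho$. It therefore suffices to write each feasible $\Gamma$ as a non-negative combination of indicators of such products, with total weight at most $L/2$.

Extend $\Gamma$ by zero and put $\mu=\partial^{\mathsf T}\Gamma$. Row $p+1$ of $\Gamma$ arises from row $p$ by adding, for each $q$, the number $\mu(p,q)$ on the suffix $\{q+1,\dots,n\}$.

Halve $\{1,\dots,n\}$ recursively to get a binary tree of intervals of depth at most $L-1$. For a vector $g$ let $m_I$ be its minimum on $I$. Put $w_I=m_I$ at the root and $w_I=m_I-m_{\mathrm{parent}(I)}$ elsewhere, so that $g=\sum_Iw_I\mathbf 1_I$. For siblings $I,I'$ we have $w_I=(m_I-m_{I'})^+$ and $w_{I'}=(m_{I'}-m_I)^+$.

Adding $t$ on a suffix moves every $m_I$ by an amount between $0$ and $t$. So the weights of two siblings change by at most $|t|$ in total, and they change only if the boundary of the suffix cuts their parent. At most one parent per level is cut. Including the root weight, the total change is at most $L|t|$.

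Apply this to the rows of $\Gamma$. The sequences $w_I(p)$, $p=0,\dots,m+1$, are non-negative and vanish at both ends. Their variations sum to at most $L\|\mu\|_1\le L$. Slicing such a sequence by level sets writes it as a combination of intervals whose total weight is half its variation. This gives the required representation of $\Gamma$. ∎

A *staircase* is a non-negative supermodular matrix that is non-decreasing in both indices. Equivalently, it is a non-negative combination of rectangles $\{p\ge k\}\times\{q\ge l\}$. The coefficients are the values of $\partial$ after a zero row and column are prepended. These rectangles are pairwise aligned, so staircases are tree matrices. If $M$ is a staircase, so is $(M-h)^+$, because $x\mapsto(x-h)^+$ is convex and non-decreasing.

**Lemma 4** *Let $H\ge0$ have at most $P$ rows and columns and satisfy $(N_\sigma)$ and $(T_\sigma)$. Sort the rows and the columns by increasing maximum, breaking ties arbitrarily. Then*

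*(a) $H(p,q)\le H(p',q)+2\sigma$ whenever the maximum of row $p$ is at most that of row $p'$, and similarly for columns;*

*(b) some staircase $M$ for these orders satisfies $\|M-H\|\le10L\sigma$.*

*Proof.* (a) Suppose otherwise, and let $q'$ maximize row $p'$. The window $(p',p;q,q')$ has $b\ge c>a+2\sigma$ and $d\le b$. Condition $(T_\sigma)$ gives $d>a+\sigma$. Then $(N_\sigma)$ gives $d\ge b+c-a-\sigma>b$, a contradiction.

(b) Take a window with $p<p'$, $q<q'$. By (a), $b,c\le d+2\sigma$. If one of $b,c,d$ is at most $a+\sigma$, this implies $b+c-a-d\le5\sigma$. Otherwise $(N_\sigma)$ gives $b+c-a-d\le\sigma$.

Prepend a zero row and column. By (a) and $H\ge0$, the new windows also obey the bound $5\sigma$. Take $X$ from lemma 3 and let $M$ be $H+X$ normalized at $(0,0)$. It is a staircase, and $\|M-H\|\le4\|X\|\le10L\sigma$. ∎

Regard $\{A>t\}$ as a bipartite graph on the rows and columns, and count only the components that contain an edge. Let $\tau$ be the least entry of $A$ for which the number of components of $\{A>\tau\}$ differs from one. Their vertex sets define the *blocks* $R_k\times Q_k$. There are either no blocks or at least two. From now on $\sigma=(2L+3)\delta$.

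**Lemma 5** *If $A$ has at most $P$ rows and columns and satisfies $(N_\delta)$, then $H=\min(A,\tau)$ satisfies $(T_\sigma)$ and $(N_\sigma)$.*

*Proof.* Let $p_1q_1p_2q_2p_3$ be a walk in $\{A\ge t\}$. Then

$$\max\big(A(p_1,q_2),A(p_3,q_1)\big)\ge t-\delta. \tag{11}$$

Otherwise $(N_\delta)$ on $(p_1,p_2;q_2,q_1)$ gives $A(p_2,q_1)>A(p_2,q_2)$, and on $(p_3,p_2;q_1,q_2)$ it gives the reverse inequality.

For cells $e=(p,q)$ and $e'=(p',q')$ put $\chi(e,e')=\max(A(p,q'),A(p',q))$. Suppose that the entries at $e_k=(p_k,q_k)$, $k=1,2,3$, and the numbers $\chi(e_1,e_2)$, $\chi(e_2,e_3)$ are all at least $t$. We claim that $\chi(e_1,e_3)\ge t-2\delta$. Transposing if necessary, assume $A(p_2,q_1)\ge t$.

- If $A(p_2,q_3)\ge t$, apply (11) to $p_1q_1p_2q_3p_3$.
- Otherwise $A(p_3,q_2)\ge t$. Then (11) for $p_1q_1p_2q_2p_3$ gives either the claim or $A(p_1,q_2)\ge t-\delta$. In the latter case apply the transpose of (11) to $q_1p_1q_2p_3q_3$ at level $t-\delta$.

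For $t\le\tau$ the graph $\{A\ge t\}$ has exactly one component, by the minimality of $\tau$. Any two of its cells are joined by a sequence of its cells with at most $2P\le2^L$ steps, in which neighbours share a row or column and so have $\chi\ge t$. Halving this sequence $L$ times and using the claim, we get

$$A(e),A(e')\ge t,\quad t\le\tau\quad\Longrightarrow\quad\chi(e,e')\ge t-\eta,\qquad\eta=2L\delta. \tag{12}$$

Taking $t=\min(b,c)$ in a window of $H$ proves $(T_\sigma)$.

Next let a window $(p,p';q,q')$ of $H$ have $\min(b,c,d)>a+\sigma$. Then $a=A(p,q)$. If $A(p',q')\le\tau$, the conclusion of $(N_\sigma)$ follows directly from $(N_\delta)$ for $A$. Otherwise $d=\tau$ and $(p',q')$ lies in a block. Choose $(p'',q'')$ in another block with $A(p'',q'')>\tau$. We apply $(N_\delta)$ to $A$ three times.

First, $f=A(p',q'')$ and $g=A(p'',q')$ lie in $[\tau-\eta-\delta,\tau]$. They are at most $\tau$ because the blocks differ, and the larger is at least $\tau-\eta$ by (12). If the smaller were below $\tau-\eta-\delta$, then $(N_\delta)$ would give $f+g>2\tau-\delta$, which is impossible.

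Second, $b'=A(p,q'')\ge b-\eta-2\delta$. Otherwise the premise of $(N_\delta)$ holds on $(p,p'';q'',q')$. It gives $b'+g>b+\tau-\delta$, hence $b'>b-\delta$, a contradiction.

Third, since $\sigma=\eta+3\delta$, the premise now holds on $(p,p';q,q'')$. Therefore

$$a+d\ge a+f\ge b'+c-\delta\ge b+c-\sigma.\qquad∎$$

**Lemma 6** *Let $A\ge0$ have at most $P$ rows and columns and satisfy $(N_\delta)$. Put $\varepsilon=(10L+4)\sigma$. There is a matrix $N\ge0$ with $\|N-A\|\le\varepsilon$ such that $(N-h)^+$ is a tree matrix for every $h\ge0$.*

*Proof.* We use induction on the number of rows. By lemma 5, we may apply lemma 4 to $H=\min(A,\tau)$. If there are no blocks, then $H=A$ and we take $N=M$.

Otherwise put $R=\bigcup_kR_k$ and $Q=\bigcup_kQ_k$. These rows and columns of $H$ have the largest possible maximum $\tau$, so we place them last. In the staircase of lemma 4(b), overwrite every row in $R$ by the last row, and then every column in $Q$ by the last column. The result $M$ is again a staircase and takes a constant value $h_0$ on $R\times Q$. By lemma 4(a), the same overwriting would change $H$ by at most $4\sigma$. Hence $\|M-H\|\le\varepsilon$.

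Each block has fewer rows than $A$. Let $N_k$ be given by induction for the restriction of $A$ to $R_k\times Q_k$. Define $N=\max(N_k,h_0)$ on block $k$ and $N=M$ elsewhere.

Outside the blocks $A=H$, so the error there is at most $\varepsilon$. On block $k$ we have $|N_k-A|\le\varepsilon$ and $h_0\le H+\varepsilon\le A+\varepsilon$, so the same bound holds. Finally, extending block terms by zero,

$$(N-h)^+=(M-h)^++\sum_k\big(N_k-\max(h,h_0)\big)^+.$$

The first term is a staircase whose rows in $R$ coincide, as do its columns in $Q$. Each of its rectangles with positive coefficient therefore contains $R\times Q$, and is aligned with every rectangle inside a block. The other terms are tree matrices by induction, and rectangles in different blocks are apart. ∎

### 2.3 Distance to the LP relaxation bound

**Theorem 1** *For every pairwise MRF with rational potentials one can compute in polynomial time a representation* (3) *such that*

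$$\mathrm{LP}-40\big(\lceil\log_2P\rceil+2\big)^2\sum_{(i,j)\in\mathcal E}\delta(\theta_{ij})\ \le\ \max_\Lambda\Phi(\Lambda)\ \le\ \mathrm{LP}.$$

*Proof.* For each edge take $A$ from lemma 2 and apply lemma 6 to $A^+$. The entries of $A-N$ lie in $[-\varepsilon-4\delta,\varepsilon]$, an interval of length

$$(40L^2+76L+28)\,\delta\le40(L+1)^2\delta.$$

Restore the sign and the unary terms, and add the constant that makes $\min(\theta_{ij}-\tilde\theta_{ij})=0$. Then $0\le\theta_{ij}-\tilde\theta_{ij}\le40(L+1)^2\delta(\theta_{ij})$. Couplings have mass one, so $W_{\theta_{ij}}-W_{\tilde\theta_{ij}}$ obeys the same bounds. Lemma 1 now gives the inequalities.

The construction does not need the value of $\delta$. It finds the largest mixed difference and keeps whichever of $A,B$ has the larger minimum. It then makes fewer than $2P$ recursive calls, each solving one linear program from lemma 3 with $O(P^2)$ variables. ∎

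To show that the dependence on $\delta$ is necessary, we allow a much wider class of methods. A *submodular encoding* of $\theta$ consists of binary codes $x(p)$, $x'(q)$ of any lengths and a real submodular function $F$ on the Boolean cube with $F(x(p),x'(q))\le\theta(p,q)$. On a single edge $(i,j)$, its best bound with multipliers at the nodes is

$$\Psi=\max_{\lambda,\lambda'}\Big\{\min_{\xi,\xi'}\big[F(\xi,\xi')+\langle\lambda,\xi\rangle+\langle\lambda',\xi'\rangle\big]+\min_p\big[\theta_i(p)-\langle\lambda,x(p)\rangle\big]+\min_q\big[\theta_j(q)-\langle\lambda',x'(q)\rangle\big]\Big\}.$$

This dominates the dualization of any linear constraints that hold for all code words of a node. The function $F$ may have any order. Auxiliary variables are allowed, because partial minimization preserves submodularity. QPBO is covered by appending the negated bits to the codes: the roof dual minimizes a submodular function of the bits and their negations, in which linear terms stay linear [2, 12]. In particular, (6) is covered.

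**Theorem 2** *For every potential $\theta$ and every submodular encoding of it, there are unary terms on a single edge for which $\mathrm{LP}-\Psi\ge\delta(\theta)/24$.*

*Proof.* Assume $\delta=\delta(\theta)>0$, as otherwise the claim just says that $\Psi$ is a lower bound. For distributions $\alpha,\beta$ put

$$w=\Big(\sum_p\alpha_px(p),\ \sum_q\beta_qx'(q)\Big),\qquad f(\alpha,\beta)=\int_0^1F([w>t])\,dt.$$

The integral is the Lovász extension of $F$ at $w$. It is convex because $F$ is submodular [14], so Jensen's inequality gives $f\le W_\theta$. Bounding the three minima in $\Psi$ by averages gives

$$\Psi\le f(\alpha,\beta)+\langle\theta_i,\alpha\rangle+\langle\theta_j,\beta\rangle.$$

Let $(-\theta_i,-\theta_j)$ be an optimal dual solution of the transportation problem at $(\alpha,\beta)$. Then $\mathrm{LP}\ge0$ and $\Psi\le(f-W_\theta)(\alpha,\beta)$. So it suffices to find a point where $W_\theta-f\ge\delta/24$.

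Take a submatrix $H$ with defect $\delta$, numbered so that the identity is its cheapest permutation. Put $n=(1,2,4)$ and $\alpha^k=(n+\mathbf 1_{\{k\}})/8$, viewed as a distribution on the rows or the columns of $H$. For a function $g$ define

$$J(g)=\sum_{(k,l)\in\{(1,2),(2,3),(3,1)\}}\big[g(\alpha^l,\alpha^k)-g(\alpha^k,\alpha^l)\big].$$

We first show that $J(f)=0$. For $s=0,\dots,7$ let $U_s$ be the unique subset of $\{1,2,3\}$ with $n(U_s)=s$. Consider a bit that, among the three labels, equals 1 exactly on $U$. Its mean under $\alpha^k$ is $(n(U)+[k\in U])/8$. Thresholding at $t\in(s/8,(s+1)/8)$ gives a value independent of $k$, unless $U=U_s$, when it gives $[k\in U_s]$. So for these $t$ the integrand of $f(\alpha^k,\alpha^l)$ depends only on $([k\in U_s],[l\in U_s])$. The cycle $1\to2\to3\to1$ enters $U_s$ as often as it leaves it, and the terms of $J(f)$ cancel.

Next we show that $J(W_\theta)\ge\delta/8$. Subtracting row constants does not affect $J$, so assume that $H$ has zero diagonal. The most expensive permutation is a 3-cycle, and we choose the numbering so that its cost is $e^*=H_{21}+H_{32}+H_{13}$. The other costs $e=H_{12}+H_{23}+H_{31}$ and $o_{kl}=H_{kl}+H_{lk}$ lie in $[\delta,e^*-\delta]$. Also $o_{12}+o_{23}+o_{31}=e+e^*$.

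The off-diagonal part of a coupling of $\alpha^k,\alpha^l$ is a flow of value $1/8$ from $k$ to $l$. Cycles have positive cost and both simple paths are feasible. With $m$ the third index, this gives

$$8W_\theta(\alpha^k,\alpha^l)=\min(H_{kl},\,H_{km}+H_{ml}).$$

For a pair $(k,l)$ listed in $J$, this equals $H_{kl}$, since $o_{kl}<e^*$. For the reversed pair it equals $\min(o_{kl},e)-H_{kl}$. Hence

$$8J(W_\theta)=\sum\min(o_{kl},e)-2e=\min\big(e^*-e,\ e^*-\max o_{kl},\ \min o_{kl},\ e\big)\ge\delta.$$

Thus $J(W_\theta-f)\ge\delta/8$. As $W_\theta-f\ge0$, one of the three terms entering $J$ with a plus sign is at least $\delta/24$. ∎

**Corollary 1** *The following are equivalent: (i) $\delta(\theta)=0$; (ii) up to sign and unary terms, $\theta$ is a tree matrix; (iii) some submodular encoding of $\theta$ attains the LP bound on a single edge for all unary terms. If every edge of an MRF has this property, then $\max_\Lambda\Phi(\Lambda)=\mathrm{LP}$ for the decomposition of theorem 1.*

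*Proof.* Lemmas 2 and 6 give (i)⇒(ii), lemma 1 gives (ii)⇒(iii), and theorem 2 gives (iii)⇒(i). The last claim is theorem 1. ∎

### 2.4 Exact decomposition for selfish potentials

Call a selfish edge *mixed* if its coefficients $C_{ij,p}$ take both signs. The rectangles $\{p\}\times\{p\}$ are pairwise apart, so lemma 1 proves Theorem 1 of [17] whenever no edge is mixed.

This hypothesis cannot be dropped. Take one edge, $P=2$, $C_{ij}=(-1,1)$ and $\theta_i=\theta_j=(\frac12,-\frac12)$. The energy is identically zero, so $\mathrm{LP}=0$. But $y\equiv\frac12$ and $z=(\frac12,0)$ satisfy (4), (5) and have value $-\frac12$.

For $P\ge4$ no change of encoding helps. If $C_p>0>C_r$, then $\theta$ has a submatrix $\operatorname{diag}(C_p,C_r,0)$, whose defect is $\min(C_p,-C_r)>0$. We therefore add multipliers on edges. For each mixed edge $e=(i,j)$ and each label with $C_{e,p}>0$, dualize

$$y_{ip}+y_{jp}-2z_{e,p}+\sum_qz_{e,q}\le1 \tag{13}$$

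with a multiplier $\nu_{e,p}\ge0$, and set all other $\nu_{e,p}$ to zero. The Lagrangian still splits into $P$ QPBO problems on $G$:

$$\sum_j\Big(\theta_j(p)+\lambda_j+\sum_{e\ni j}\nu_{e,p}\Big)y_{jp}+\sum_e\Big(C_{e,p}-2\nu_{e,p}+\sum_q\nu_{e,q}\Big)z_{e,p}\to\min_{Y,Z\in(5)}. \tag{14}$$

The bound is the sum of these minima, less $\sum\lambda_j+\sum\nu_{e,p}$.

**Theorem 3** *For arbitrary selfish potentials, the maximum of this bound over $\lambda$ and $\nu\ge0$ equals $\mathrm{LP}$.*

*Proof.* By LP duality, the maximum equals (7) with the dualized inequalities (13) added. Fix the marginals $\alpha,\beta$ of an edge and a vector $z$ with $0\le z_p\le\min(\alpha_p,\beta_p)$. It is the diagonal of a coupling exactly when the supplies $\alpha-z$ can be shipped to the demands $\beta-z$ off the diagonal. By the supply–demand theorem [4], this is possible exactly when no set of rows supplies more than its neighbouring columns demand. Two rows together reach all columns, so only single rows matter. The condition for row $p$ is (13).

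In particular, the diagonal of any coupling is feasible, and the bound is at most $\mathrm{LP}$.

Conversely, take a feasible $z$ on a mixed edge and put $d_p=\alpha_p+\beta_p-2z_p\ge|\alpha_p-\beta_p|$. Then (13) reads $d_p\le\sum_{q\ne p}d_q$. If it fails at $p$, then $C_{e,p}\le0$. Raise $z_p$ until equality holds, which does not increase the cost. Now $d_p=\sum_{q\ne p}d_q\ge|\alpha_p-\beta_p|$, so $z_p\le\min(\alpha_p,\beta_p)$ still holds. Also $d_q\le d_p$ for all $q$, so (13) holds at every label. Hence some coupling costs no more than the original $z$. Edges that are not mixed are covered by the proof of lemma 1. ∎

## 3 Global constraints

As in [16, 17], one may impose linear conditions such as bounds on class areas:

$$\sum_{j\in\mathcal V}\sum_pw^k_{jp}y_{jp}\le d^k,\qquad k=1,\dots,K. \tag{15}$$

An equality is written as two inequalities. The multipliers of (15) alter only the unary coefficients in (6) and (14), so QPBO still applies.

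**Theorem 4** *Suppose that* (2) *remains feasible after* (15) *is added. Then theorems 1 and 3 hold with $\mathrm{LP}$ replaced by the constrained optimum and with the bounds also maximized over the multipliers of* (15).

*Proof.* By LP duality, the extra maximization adds (15) to the primal problems. Both earlier proofs compare the objectives at fixed node marginals, and (15) restricts only those marginals. ∎

## 4 Examples and discussion

**Potentials with zero defect.** Up to sign and unary terms, submodular and supermodular potentials [11] are single staircases. Associative potentials [16] and purely repulsive selfish ones are sums of singleton rectangles. A metric on a rooted tree is $h(p)+h(q)-2\sum_ew_e[p\in S_e][q\in S_e]$, where $h$ is depth and $S_e$ is the set of labels below edge $e$. In this case lemma 1 is the known formula for transport on a tree [3].

Corollary 1 also covers combinations of these structures. Let a label be a class $k$ with an intensity $x>0$, and take $\theta=x^2+x'^2-2xx'[k=k']$. This potential is quadratic within a class and Potts-like between classes. Its interaction is a sum of staircases on disjoint blocks, so its defect is zero.

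**Number of multipliers.** The row sets of a tree matrix form a laminar family, and so do its column sets. Each family has at most $P-1$ sets of size at least two. If $\theta_{ij}=w_{ij}\theta$ with weights of either sign, all edges can share their rectangles. Then (6) has at most $2P-1$ multipliers per node, whatever the degree. For unrelated edge potentials the count may grow with the degree, and the binary problem need not split into copies of $G$.

**Scope.** Theorem 2 concerns encodings of one edge that are chosen independently of the unary terms. Multipliers that modify pairwise terms escape it, as theorem 3 shows. We have not optimized the constant in theorem 1 or measured running times.

**Conclusion.** A test on $3\times3$ submatrices identifies exactly the pairwise potentials for which label decomposition with node multipliers can guarantee the LP bound. For all other potentials it determines the best worst-case loss on an edge within a factor $O(\log^2P)$. We do not know whether this factor can be made constant.

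## References

[1] H.-J. Bandelt and A. W. M. Dress. A canonical decomposition theory for metrics on a finite set. *Advances in Mathematics*, 92:47–105, 1992.

[2] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[3] S. N. Evans and F. A. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *Journal of the Royal Statistical Society, Series B*, 74:569–592, 2012.

[4] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

[5] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

[6] S. Herrmann and M. Joswig. Splitting polytopes. *Münster Journal of Mathematics*, 1:109–142, 2008.

[7] S. Herrmann and V. Moulton. Trees, tight-spans and point configurations. arXiv:1104.1538, 2011.

[8] H. Hirai. A geometric study of the split decomposition. *Discrete & Computational Geometry*, 36:331–361, 2006.

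[9] H. Hirai and S. Koichi. On tight spans and tropical polytopes for directed distances. arXiv:1004.0415, 2010.

[10] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7. AMS, 1963.

[11] P. Kohli, A. Shekhovtsov, C. Rother, V. Kolmogorov, and P. Torr. On partial optimality in multi-label MRFs. In *ICML*, 2008.

[12] V. Kolmogorov. Generalized roof duality and bisubmodular functions. In *NIPS*, 2010.

[13] N. Komodakis, N. Paragios, and G. Tziritas. MRF energy minimization and beyond via dual decomposition. *PAMI*, 33(3):531–552, 2011.

[14] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[15] A. Osokin and D. Vetrov. Submodular relaxation for inference in Markov random fields. *PAMI*, 2015. arXiv:1501.03771.

[16] A. Osokin, D. Vetrov, and V. Kolmogorov. Submodular decomposition framework for inference in associative Markov networks with global constraints. In *CVPR*, 2011.

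[17] D. Vetrov and A. Osokin. Graph preserving label decomposition in discrete MRFs with selfish potentials. In *NIPS Workshop on Discrete Optimization in Machine Learning*, 2011.
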